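# Linearity and Finite Axiomatizability in Intuitionistic Temporal Logic with Until and Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal answer set programming rests on linear-time logics whose propositional part is an intermediate logic. Hilbert calculi for such logics have been hard to find once "always" is in the language, and recent completeness theorems add a co-implication connective.

For an intermediate logic $L$, let $\mathrm{TL}(L)$ consist of the formulas with next, until and release that are valid on all persistent temporal frames whose order validates $L$. We prove that $\mathrm{TL}(L)$ is generated by finitely many axioms, under modus ponens, necessitation and substitution, if and only if $L$ contains $(p\to q)\vee(q\to p)$. In every such case we give the axioms. In particular, Gödel temporal logic in this language has a finite calculus without co-implication, while the bounded-depth logics $\mathrm{ITL}^{\mathrm{BD}_n}$ with $n\ge2$ have none. Temporal here-and-there needs a double negation principle that does not follow from Hosoi's axiom, even over all of Gödel temporal logic.

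## 1 Introduction

Answer sets can be described by deduction. Pearce (2006) obtains them from completions of a theory in the logic of here-and-there (HT). Osorio et al. (2005) obtain them as safe beliefs, derived in intuitionistic logic or another proper intermediate logic.

Cabalar et al. (2026) carried both descriptions over to temporal equilibrium logic. Their monotonic bases are temporal here-and-there (THT) and the logics between it and a new family $\mathrm{ITL}^{\mathrm{BD}_n}$ of bounded depth. They replaced provability by semantic consequence, partly because complete axiomatic systems were missing. This raises the question of which temporal bases have a finite Hilbert calculus at all.

The known answers are partial. Boudou et al. (2021) study several sound calculi with "always" and leave their completeness open. Diéguez and Fernández-Duque (2018) prove completeness without "always". That operator has been handled by adding co-implication, both for Gödel temporal logic (Aguilera et al. 2022, 2025) and for expanding frames (Fernández-Duque et al. 2024). Balbiani and Diéguez (2016) proposed a calculus for THT, to which we return in Section 4.2.

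In this paper, we answer the question for the temporal logic $\mathrm{TL}(L)$ of every intermediate logic $L$. We use the language (next, until, release), the persistent frames and the inference rules of Cabalar et al. (2026). In this setting, **$\mathrm{TL}(L)$ is finitely axiomatizable exactly when $L$ is linear**, that is, when it contains $(p\to q)\vee(q\to p)$. The proof has three parts.

First, we give a finite calculus for Gödel temporal logic. Completeness proofs for temporal logics apply induction to a set of reachable states. In intuitionistic semantics this set need not be upward closed, so no formula need define it. We construct a definable substitute from until, release and threshold formulas. Using counting to make a condition monotone is familiar from slice functions in circuit complexity (Berkowitz 1982). The final model construction adapts the unwinding of quasimodels by Aguilera et al. (2025).

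Second, one further axiom handles each finite chain. For THT it suffices to add Hosoi's axiom and $\neg\neg\Box(p\vee\neg p)$, and the latter cannot be omitted.

Third, two incomparable worlds already rule out a finite axiomatization. We build a structure in which one world waits forever for an eventuality. No short axiom can detect this, because the two worlds can repeatedly be exchanged without affecting its subformulas.

Section 2 fixes the definitions. Sections 3, 4 and 5 carry out the three parts, and Section 4 also gives a deductive form of Pearce's characterization. Two routine proofs appear in the appendix.

## 2 Intuitionistic and Intermediate Temporal Logics

### 2.1 Intermediate logics

We refer to Chagrov and Zakharyaschev (1997) for background. INT is intuitionistic logic, and $\mathrm{BD}_n$ is the logic of posets with no chain of more than $n$ points. We use the axioms
$$\mathbf{lin}:=(p\to q)\vee(q\to p),\qquad \mathbf{hos}:=p\vee(p\to q)\vee\neg q .$$
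Over INT they axiomatize LC and HT, respectively. An intermediate logic is *linear* if it contains $\mathbf{lin}$. The linear logics are exactly LC and the logics $\mathrm G_n$ of the $n$-point chains, $n\ge1$ (Dunn and Meyer 1971). With this indexing, $\mathrm G_2=\mathrm{HT}$.

The *fork* is the poset with a root $z$ below two incomparable points $u,v$. The *diamond* is the fork with a greatest point $o$ added. The next lemma is well known; a proof is in the appendix.

**Lemma 1.** Every non-linear intermediate logic is valid on the fork or on the diamond.

### 2.2 Temporal logics

Formulas are built from a countably infinite set of atoms with $\bot,\wedge,\vee,\to,\bigcirc,\mathsf U,\mathsf R$. We put $\neg\varphi:=\varphi\to\bot$, $\top:=\neg\bot$, $\Box\varphi:=\bot\,\mathsf R\,\varphi$ and $\Diamond\varphi:=\top\,\mathsf U\,\varphi$.

A *temporal frame* $(W,\preccurlyeq,S)$ is a poset with a monotone map $S:W\to W$. It is *persistent* if $S(w)\preccurlyeq w'$ implies $w'=S(w'')$ for some $w''\succcurlyeq w$. A model adds a monotone valuation. The propositional connectives have their Kripke semantics, and:

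- $w\models\bigcirc\varphi$ iff $S(w)\models\varphi$;
- $w\models\varphi\,\mathsf U\,\psi$ iff, for some $j\geq 0$, $S^j(w)\models\psi$ and $S^i(w)\models\varphi$ for all $i<j$;
- $w\models\varphi\,\mathsf R\,\psi$ iff, for every $j\geq 0$, $S^j(w)\models\psi$ or $S^i(w)\models\varphi$ for some $i<j$.

Truth is monotone along $\preccurlyeq$. A formula is *valid* on a frame if it is true at every world under every valuation. The formulas valid on all temporal frames form $\mathrm{ITL^e}$, and those valid on all persistent frames form $\mathrm{ITL^p}$ (Balbiani et al. 2020).

For a poset $P$, let $\mathbb N\times P$ be the persistent frame with $S(t,x)=(t+1,x)$, in which $(t,x)\preccurlyeq(t',y)$ iff $t=t'$ and $x\le y$.

**Definition 1.** For an intermediate logic $L$, $\mathrm{TL}(L)$ is the set of formulas valid on every persistent frame whose poset validates $L$.

Thus $\mathrm{TL(INT)}=\mathrm{ITL^p}$ and $\mathrm{TL}(\mathrm{BD}_n)=\mathrm{ITL}^{\mathrm{BD}_n}$. We write GTL for $\mathrm{TL(LC)}$. By Theorem 1 below, this is the logic of the products of $\mathbb N$ with chains. It is therefore the fragment, in our language, of the Gödel temporal logic of Aguilera et al. (2025). THT is the logic of $\mathbb N\times\{0<1\}$.

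**Definition 2.** A *logic* is a set of formulas closed under modus ponens, uniform substitution and necessitation (from $\varphi$ infer $\bigcirc\varphi$ and $\Box\varphi$). It is *finitely axiomatizable* if it is the least logic containing some finite set. We write $\Lambda+\varphi$ for the least logic containing $\Lambda\cup\{\varphi\}$.

For $\mathrm{TL}(L)$, nothing changes if we allow finitely many further schematic rules that preserve global truth in each of its models. Indeed, if $\varphi/\psi$ is such a rule, passing to generated submodels shows that $\Box\varphi\to\psi$ is valid. This axiom can replace the rule.

### 2.3 Labellings

**Definition 3.** Let $\Sigma$ be closed under subformulas. A *$\Sigma$-labelling* of $\mathbb N\times P$ is a map $\ell:\mathbb N\times P\to2^\Sigma$, monotone in its second argument, such that for formulas of $\Sigma$:

1. $\bot\notin\ell(t,x)$, and membership in $\ell(t,x)$ obeys the truth tables of $\wedge$ and $\vee$;
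2. $\alpha\to\beta\in\ell(t,x)$ iff, for all $y\ge x$, $\alpha\in\ell(t,y)$ implies $\beta\in\ell(t,y)$;
3. $\bigcirc\alpha\in\ell(t,x)$ iff $\alpha\in\ell(t+1,x)$;
4. $\alpha\,\mathsf U\,\beta\in\ell(t,x)$ iff $\beta\in\ell(t,x)$, or both $\alpha\in\ell(t,x)$ and $\alpha\,\mathsf U\,\beta\in\ell(t+1,x)$;
5. $\alpha\,\mathsf R\,\beta\in\ell(t,x)$ iff $\beta\in\ell(t,x)$, and either $\alpha\in\ell(t,x)$ or $\alpha\,\mathsf R\,\beta\in\ell(t+1,x)$.

Let $\theta\subseteq\Sigma$. A formula $\alpha\,\mathsf U\,\beta\in\Sigma$ is *pending* in $\theta$ if it belongs to $\theta$, and *met* if $\beta\in\theta$. Dually, $\alpha\,\mathsf R\,\beta\in\Sigma$ is *pending* if it does not belong to $\theta$, and *met* if $\beta\notin\theta$.

The sequence $\ell(\cdot,x)$ is *row $x$*. Along a row, a pending formula stays pending until it is met. A row is *fulfilling* if every formula pending at some time is met then or later.

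**Lemma 2.** The $\Sigma$-labellings with all rows fulfilling are exactly the maps $(t,x)\mapsto\{\psi\in\Sigma\mid (t,x)\models\psi\}$ given by models on $\mathbb N\times P$.

## 3 A Finite Calculus for Gödel Temporal Logic

### 3.1 The calculus

Let $\mathsf B$ be the logic generated by the following axioms.

- **A1.** A finite set of axioms for INT.
- **A2.** $\neg{\bigcirc}\bot$, and ${\bigcirc}(p*q)\leftrightarrow({\bigcirc}p*{\bigcirc}q)$ for $*\in\{\wedge,\vee,\to\}$.
- **A3.** $p\,\mathsf U\,q\leftrightarrow q\vee(p\wedge{\bigcirc}(p\,\mathsf U\,q))$ and $p\,\mathsf R\,q\leftrightarrow q\wedge(p\vee{\bigcirc}(p\,\mathsf R\,q))$.
- **A4.** $\Box\big(q\vee(p\wedge{\bigcirc}r)\to r\big)\to(p\,\mathsf U\,q\to r)$.
- **A5.** $\Box\big(r\to q\wedge(p\vee{\bigcirc}r)\big)\to(r\to p\,\mathsf R\,q)$.
- **A6.** $p\,\mathsf R\,q\to\Box q\vee\Diamond p$.

A6 is a release form of the constant domain axiom of Boudou et al. (2021).

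All these axioms are valid on persistent frames. Persistence gives A2 for implication, and A3–A6 follow by classical reasoning along the orbit of a single world. For A4 and A5, note that if $\Box\psi$ holds at $w$, then $\psi$ holds along the orbit of every $w'\succcurlyeq w$.

Taking $r=\Diamond q$ in A4 and $r=\Box q$ in A5, and using A3, we derive
$$p\,\mathsf U\,q\to\Diamond q,\qquad \Box q\to p\,\mathsf R\,q.\tag{1}$$

For the rest of this section, $\vdash$ refers to $\mathsf B+\mathbf{lin}$. Let $X$ be the set of its *prime theories*. These are the sets of formulas that contain all theorems, omit $\bot$, are closed under modus ponens, and contain a disjunct of each of their disjunctions.

As usual, $\vdash\varphi$ iff $\varphi$ lies in every $x\in X$. Also, $\alpha\to\beta\in x$ iff every $y\supseteq x$ that contains $\alpha$ contains $\beta$. By $\mathbf{lin}$, the prime extensions of a prime theory form a chain. By A2 and necessitation, $S(x):=\{\varphi\mid{\bigcirc}\varphi\in x\}$ defines a monotone map on $X$.

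For a finite set $\Phi$ of formulas and $\theta\subseteq\Phi$, put
$$e_\Phi(\theta):=\bigwedge\theta\to\bigvee(\Phi\setminus\theta),\qquad \mathrm{th}^\Phi_j:=\bigvee_{J\subseteq\Phi,\ |J|=j}\ \bigwedge J .$$
Then $e_\Phi(\theta)\notin x$ iff $y\cap\Phi=\theta$ for some $y\supseteq x$. Moreover, $\mathrm{th}^\Phi_j\in x$ iff $|x\cap\Phi|\ge j$.

A set $C\subseteq X$ is *finitely determined* if, for some finite $\Phi$, membership of $x$ in $C$ depends only on $x\cap\Phi$. Such sets form a Boolean algebra. This algebra is closed under downward closure ${\downarrow}$, because
$$\nu_C:=\bigwedge\{e_\Phi(x\cap\Phi)\mid x\in C\}\quad\text{satisfies}\quad \nu_C\in y\iff y\notin{\downarrow}C.\tag{2}$$

### 3.2 Induction without co-implication

A4 and A5 provide induction only for sets defined by formulas, and these are upward closed. The next lemma lets us remove that restriction. A set is *invariant* under a map if the map sends it into itself.

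**Lemma 3 (Threshold lemma).** Let $F$ be a monotone map on a poset $Y$, and let $\mathcal B$ be a Boolean algebra of subsets of $Y$ closed under ${\downarrow}$. Let $C\in\mathcal B$ be nonempty and invariant, and let $C\subseteq A\subseteq Y$. Suppose that $n:Y\to\{0,\dots,m\}$ and $G_0,\dots,G_m\in\mathcal B$ satisfy:

1. if $y\le x$, then $n(x)\le n(y)$; if moreover $n(x)=n(y)$ and $x\in C$, then $y\in C$;
2. $y\in G_k$ iff $n(y)\le k$, or both $y\in A$ and $F(y)\in G_k$.

Then there are $k$ and a nonempty invariant $C'\in\mathcal B$ such that $C'\subseteq C\cap G_k$ and
$$y\in G_k\cap{\downarrow}C'\quad\text{implies}\quad y\in A\ \text{ and }\ F(y)\in G_k.\tag{3}$$

*Proof.* Among the nonempty invariant members of $\mathcal B$ contained in $C$, choose $C'$ so that $k:=\min_{C'}n$ is as large as possible. Since $F$ is monotone, $D:=C\cap{\downarrow}C'$ is invariant.

We claim that $D\subseteq G_k$. If $y\in D\setminus G_k$, then $y\in A$, so condition 2 gives $n(y)>k$ and $F(y)\notin G_k$. Thus $D\setminus G_k$ is an invariant member of $\mathcal B$, contained in $C$, on which $n>k$. It is empty by the choice of $k$. In particular, $C'\subseteq G_k$.

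Now let $y\in G_k\cap{\downarrow}C'$. If $n(y)>k$, condition 2 gives (3). Otherwise, take $x\in C'$ above $y$. Then $k\le n(x)\le n(y)\le k$, so $y\in C$ by condition 1. Hence $y\in D\subseteq A$ and $F(y)\in D\subseteq G_k$. ∎

**Lemma 4.** Let $C\subseteq X$ be finitely determined and invariant under $S$. If $\alpha$ lies in every member of $C$, so does $\Box\alpha$.

*Proof.* Suppose not, and replace $C$ by $\{x\in C\mid\Box\alpha\notin x\}$. This set is nonempty, and invariant by A3. Let $\Phi$ determine it, and put $m=|\Phi|$. Apply Lemma 3 to $(X,\subseteq)$ and $S$, with
$$n(x)=|\Phi\setminus x|,\qquad A=\{x\mid\alpha\in x\},\qquad G_k=\{x\mid\alpha\,\mathsf U\,\mathrm{th}^\Phi_{m-k}\in x\}.$$
Condition 1 holds because comparable theories with equal $n$ agree on $\Phi$. Condition 2 is A3.

For the resulting $k$ and $C'$, put $\gamma=\alpha\wedge(\alpha\,\mathsf U\,\mathrm{th}^\Phi_{m-k})$ and $\nu=\nu_{C'}$. Since ${\downarrow}C'$ is invariant, (2) gives $\vdash{\bigcirc}\nu\to\nu$. Hence $\vdash\Diamond\nu\to\nu$ by A4.

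If $\gamma\in y$ and $\nu\notin y$, then (3), applied to $y$ and then to $S(y)$, gives $\gamma\in S(y)$. Therefore
$$\vdash\gamma\to\alpha\wedge(\nu\vee{\bigcirc}\gamma).$$
A5 yields $\vdash\gamma\to\nu\,\mathsf R\,\alpha$, and A6 then yields $\vdash\gamma\to\Box\alpha\vee\nu$. But every member of $C'$ contains $\gamma$ and omits both disjuncts, a contradiction. ∎

We also need induction for a world together with a world below it. Here linearity is essential. Let
$$Y=\{(z,x)\in X^2\mid z\subseteq x\},\qquad F(z,x)=(S(z),S(x)).$$
A subset of $Y$ is *finitely determined* if membership depends only on $(z\cap\Phi,x\cap\Phi)$ for some finite $\Phi$.

**Lemma 5.** Let $C\subseteq Y$ be finitely determined and invariant under $F$.

(a) If $\alpha\in x$ for all $(z,x)\in C$, then $\Box\alpha\in x$ for all $(z,x)\in C$.

(b) If $\alpha\notin x$ for all $(z,x)\in C$, then $\Diamond\alpha\notin x$ for all $(z,x)\in C$.

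*Proof.* Order $Y$ by inclusion of second coordinates, keeping the first coordinate fixed. We first check that finitely determined sets are closed under ${\downarrow}$ and ${\uparrow}$. Let $D$ be given by the condition $(z\cap\Phi,x\cap\Phi)\in K$. Then:

- $(z,y)\in{\downarrow}D$ iff some $\theta$ has $(z\cap\Phi,\theta)\in K$ and $e_\Phi(\theta)\notin y$;
- $(z,y)\in{\uparrow}D$ iff some $\theta\subseteq y\cap\Phi$ has $(z\cap\Phi,\theta)\in K$ and $e_\Phi(\theta)\notin z$.

For the right-to-left direction of the second item, take $x\supseteq z$ with $x\cap\Phi=\theta$. Either $x\subseteq y$, and we are done, or $y\subseteq x$, in which case $y\cap\Phi=\theta$ and $(z,y)\in D$.

It also follows that the first projection of $D$, namely $\{z\mid(z,z)\in{\downarrow}D\}$, is finitely determined.

(a) Suppose not, and restrict $C$ to the pairs with $\Box\alpha\notin x$. This set is invariant by A3. Let $\Phi$ determine it, and put $m=|\Phi|$. Apply Lemma 3 with $n$, $A$ and $G_k$ defined on second coordinates as in Lemma 4. We obtain $C'$ and $\gamma=\alpha\,\mathsf U\,\mathrm{th}^\Phi_{m-k}$.

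Let $(z,x)\in C'$, and let $y\supseteq z$ contain $\gamma$. If $y\subseteq x$, then $\alpha,{\bigcirc}\gamma\in y$ by (3). Otherwise $x\subseteq y$, and both formulas already lie in $x$, again by (3). Hence
$$\eta:=\gamma\to\alpha\wedge(\bot\vee{\bigcirc}\gamma)$$
lies in $z$. The first projection of $C'$ is finitely determined and invariant, so $\Box\eta\in z$ by Lemma 4. A5 gives $\gamma\to\Box\alpha\in z$. As $\gamma\in x$, we get $\Box\alpha\in x$, a contradiction.

(b) Suppose not, and restrict $C$ to the pairs with $\Diamond\alpha\in x$. This set is again invariant; let $\Phi$ determine it. Apply Lemma 3 to the *reversed* order, with
$$n(z,x)=|x\cap\Phi|,\qquad A=\{(z,x)\mid\alpha\notin x\},\qquad G_k=\{(z,x)\mid\alpha\,\mathsf R\,\mathrm{th}^\Phi_{k+1}\notin x\}.$$
Condition 2 is now the release half of A3. We obtain $C'$ and $\gamma=\alpha\,\mathsf R\,\mathrm{th}^\Phi_{k+1}$.

Let $(z,x)\in C'$, and let $y\supseteq z$ omit $\gamma$. If $y\supseteq x$, then $y$ omits $\alpha$ and ${\bigcirc}\gamma$ by (3). Otherwise $y\subseteq x$, and $x$ omits both by (3). Hence
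$$\eta:=\alpha\vee(\top\wedge{\bigcirc}\gamma)\to\gamma$$
lies in $z$. Lemma 4 gives $\Box\eta\in z$, and A4 gives $\Diamond\alpha\to\gamma\in z$. Thus $\gamma\in x$, contradicting $C'\subseteq G_k$. ∎

### 3.3 Completeness

Fix a finite set $\Sigma$ closed under subformulas, and write $\bar x=x\cap\Sigma$. For $z\in X$, define its *state* and its *step* by
$$s(z)=\{\bar x\mid x\supseteq z\},\qquad E(z)=\{(\bar x,\overline{S(x)})\mid x\supseteq z\}.$$
Both are chains, the second under componentwise inclusion. The domain of $E(z)$ is $s(z)$. Its range is $s(S(z))$, because by A2 we have ${\bigcirc}e_\Sigma(\theta)\notin z$ iff $\overline{S(x)}=\theta$ for some $x\supseteq z$.

A *path* is a sequence $s_0,E_0,s_1,\dots,E_{T-1},s_T$ of states and steps, with $T\ge0$, in which each $(s_t,E_t,s_{t+1})$ equals $(s(z),E(z),s(S(z)))$ for some $z$. A *run* on it is a sequence $r(t)\in s_t$ with $(r(t),r(t+1))\in E_t$ for $t<T$.

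**Lemma 6.** Let $s$ be a state, and let a formula be pending in $\theta\in s$. Some path from $s$ has a run that starts at $\theta$ and ends in a set where that formula is met.

*Proof.* Let $C$ consist of the pairs $(z,x)\in Y$ such that some path from $s$ to $s(z)$ has a run from $\theta$ to $\bar x$. It is determined by $\Sigma$ together with the formulas $e_\Sigma(\theta')$. It is invariant, since $E(z)$ can be appended to the path. It also contains a pair $(z_0,x_0)$ with $\bar x_0=\theta$.

Suppose $\alpha\,\mathsf U\,\beta\in\theta$ is never met. Lemma 5(b) gives $\Diamond\beta\notin x_0$, contrary to (1). Suppose $\alpha\,\mathsf R\,\beta\notin\theta$ is never met. Lemma 5(a) gives $\Box\beta\in x_0$, again contrary to (1). ∎

**Theorem 1.** $\mathrm{GTL}=\mathsf B+\mathbf{lin}$. Every formula outside this logic fails on $\mathbb N\times P$ for some countable chain $P$.

*Proof.* Soundness follows from Section 3.1. Suppose $\nvdash\varphi$. Let $\Sigma$ be the set of subformulas of $\varphi$, and take $z_0\in X$ omitting $\varphi$.

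We build a path together with a list $r_1\le\dots\le r_l$ of runs on it, ordered by pointwise inclusion. Initially the path is $s(z_0)$ and the only run is $\bar z_0$. We use two operations.

*Insertion.* Let $\theta\in s_t$. Each step has full domain and range, so some run $r$ has $r(t)=\theta$. Each step is a chain, so pointwise unions and intersections of runs are runs. Let $j$ be the number of indices $i$ with $r_i(t)\subseteq\theta$. Insert
$$(r\cup r_j)\cap r_{j+1}$$
between $r_j$ and $r_{j+1}$, omitting the undefined term if $j=0$ or $j=l$. The new run passes through $\theta$ at time $t$, and the list remains ordered.

*Extension.* Take a path from the last state $s_T$, with a run from $r_j(T)$. Append the path, and continue $r_j$ by this run. Continue each $r_i$ with $i<j$ by always choosing the least available successor, and each $r_i$ with $i>j$ by choosing the greatest. The list remains ordered: in any step, $\theta\subsetneq\theta'$ implies that every successor of $\theta$ is contained in every successor of $\theta'$.

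Now repeat the following round forever.

1. Extend the path by one step.
2. Insert a run through each element of each state of the current path.
3. Take in turn each listed run and each until or release formula of $\Sigma$. If the formula is pending at the current end of the run, use Lemma 6 to extend until it is met there.

Let $P$ be the resulting chain of list entries, and put $\ell(t,r)=r(t)$. Every row is fulfilling, since a formula that stayed pending forever would be treated in a later round. Clauses 1, 3, 4 and 5 of Definition 3 hold because consecutive labels have the form $(\bar x,\overline{S(x)})$.

In clause 2, the left-to-right direction follows from monotonicity and modus ponens. Conversely, suppose $\alpha\to\beta\notin r(t)$. Some $\theta\in s_t$ with $\theta\supseteq r(t)$ contains $\alpha$ and omits $\beta$. If $\theta=r(t)$, then $r$ itself is a witness. Otherwise, any listed run through $\theta$ at time $t$ lies above $r$ and is a witness.

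By Lemma 2, $\varphi$ fails at time $0$ on the initial run. ∎

## 4 Finite Chains and Temporal Here-and-There

### 4.1 Temporal depth axioms

We insert a box at each level of the usual depth axioms:
$$\mathbf{bd}^\Box_0:=\bot,\qquad \mathbf{bd}^\Box_{n+1}:=\Box\big(p_{n+1}\vee(p_{n+1}\to\mathbf{bd}^\Box_n)\big).$$
We also put $\mathbf{kur}:=\neg\neg\Box(p\vee\neg p)$. These are temporal counterparts of the quantified depth axioms and of Kuroda's principle in intermediate predicate logic (see Ono 1988).

**Theorem 2.** For $n\ge1$, $\mathrm{TL}(\mathrm G_n)=\mathsf B+\mathbf{lin}+\mathbf{bd}^\Box_n$. This is the logic of the product of $\mathbb N$ with the $n$-point chain.

*Proof.* In a persistent frame, a chain above $S(w)$ lifts to a chain above $w$. Hence depth does not increase along $S$. By induction on $k$, every world of depth at most $k$ satisfies $\mathbf{bd}^\Box_k$. This gives soundness.

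Let $\varphi$ be underivable, and let $\mathit{At}$ be its set of atoms. Define
$$\delta_0:=\bot,\qquad \Phi_k:=\mathit{At}\cup\{{\bigcirc}\delta_0,\dots,{\bigcirc}\delta_k\},\qquad \delta_{k+1}:=\Box\bigwedge_{\beta\in\Phi_k}\big(\beta\vee(\beta\to\delta_k)\big).$$
The operations $\Box(\cdot)$ and $\beta\vee(\beta\to\cdot)$ distribute over conjunction. So $\delta_n$ is equivalent in GTL to a conjunction of instances of $\mathbf{bd}^\Box_n$, and it is derivable by Theorem 1. Consequently $\delta_n\to\varphi\notin\mathsf B+\mathbf{lin}$.

By Theorem 1, there is a model on some $\mathbb N\times P$, with $P$ a chain, in which a world satisfies $\delta_n$ and refutes $\varphi$. Discard earlier times and lower rows. Then $\delta_n$ holds everywhere. Let $\rho(t,x)\in\{1,\dots,n\}$ be the least $k$ with $(t,x)\models\delta_k$. This rank is antitone in $x$.

Suppose $x\le y$ and $\rho(t,x)=\rho(t,y)=k+1$. For each $\beta\in\Phi_k$, the world $(t,x)$ satisfies $\beta\vee(\beta\to\delta_k)$, while $(t,y)$ refutes $\delta_k$. So the two worlds agree on $\Phi_k$. Their successors therefore agree on $\delta_0,\dots,\delta_k$, and both satisfy $\delta_{k+1}$. Hence $\rho(t+1,x)=\rho(t+1,y)$.

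It follows that rows of equal rank at time $0$ agree on $\mathit{At}$ at all times. The ranks at time $0$ divide $P$ into at most $n$ intervals. Collapsing each interval to a point preserves the truth of formulas over $\mathit{At}$, by induction on formulas. After duplicating rows if necessary, we obtain a countermodel on the $n$-point chain. ∎

**Corollary 1.** $\mathrm{THT}=\mathrm{TL(HT)}=\mathsf B+\mathbf{hos}+\mathbf{kur}$.

*Proof.* Both axioms are valid in THT, and $\mathbf{hos}$ yields $\mathbf{lin}$ over INT. An instance of $\mathbf{hos}$ is $p_2\vee(p_2\to\mathbf{bd}^\Box_1)\vee\neg\mathbf{bd}^\Box_1$. Its last disjunct is refuted by $\mathbf{kur}$, so necessitation gives $\mathbf{bd}^\Box_2$. Now apply Theorem 2. ∎

### 4.2 Hosoi's axiom is not enough

**Theorem 3.** $\mathbf{kur}\notin\mathrm{GTL}+\mathbf{hos}$.

*Proof.* On $\mathbb N\times\mathbb N$, make every atom false at $(t,x)$ exactly when $t$ is a power of two and $x\le t$. Write $\psi[t]=\{x\mid(t,x)\models\psi\}$.

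Call $\psi$ *null* if $\psi[t]=\emptyset$ for all large $t$. Call it *local* if there is a bound $N$ such that, for all large $t$, the set $\psi[t]$ is either $\mathbb N$ or $\{x\mid x>d\}$ for a power of two $d\in[t,t+N]$. We show by induction that every formula is null or local.

Atoms are local, $\bot$ is null, and $\bigcirc$ preserves both classes. For large $t$, the interval $[t,t+N]$ contains at most one power of two. The values at $t$ of any two null or local formulas then lie in a three-element Heyting subalgebra
$$\emptyset\ \subset\ \{x\mid x>d\}\ \subset\ \mathbb N.\tag{4}$$
Thus a conjunction is null if some conjunct is, and a disjunction is null if both disjuncts are. An implication is null if its antecedent is local and its consequent is null. In all other cases the result is local.

A local formula with bound $N$ takes the value $\mathbb N$ somewhere in $[t,t+N+1]$, for every large $t$. This gives the remaining cases.

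- If $\beta$ is null, so is $\alpha\,\mathsf U\,\beta$.
- If $\beta$ is local with bound $N$, then $\alpha\,\mathsf U\,\beta$ eventually agrees with $\bigvee_{j\le N+1}({\bigcirc}^j\beta\wedge\bigwedge_{i<j}{\bigcirc}^i\alpha)$.
- If $\alpha$ is local with bound $N$, then $\alpha\,\mathsf R\,\beta$ eventually agrees with $\bigwedge_{j\le N+1}({\bigcirc}^j\beta\vee\bigvee_{i<j}{\bigcirc}^i\alpha)$.
- If $\alpha$ is null, then $\alpha\,\mathsf R\,\beta$ eventually agrees with $\Box\beta$. This is local if $\beta[t]=\mathbb N$ for all large $t$. Otherwise every row refutes $\beta$ infinitely often, and $\Box\beta$ is null.

Let $\Lambda$ consist of the formulas each of whose substitution instances has value $\mathbb N$ at all sufficiently large times. This is a logic containing GTL. It contains $\mathbf{hos}$ by (4). However, $\Box(p\vee\neg p)$ is false everywhere in the model, so $\mathbf{kur}\notin\Lambda$. ∎

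The formula $\mathbf{kur}$ is valid on persistent frames of finite depth, because each world lies below a maximal world and $S$ preserves maximality. Hence, for $n\ge2$, adding the propositional axiom for $\mathrm{BD}_n$ to $\mathrm{ITL^p}$ does not generate $\mathrm{ITL}^{\mathrm{BD}_n}$.

Cabalar et al. (2026) state that THT results from adding $\mathbf{hos}$ to $\mathrm{ITL}^{\mathrm{BD}_2}$, and Corollary 1 confirms this. Their footnote that $\mathrm{ITL^p}$ would also do is false for logics generated as in Definition 2.

Theorem 3 also bears on the calculus of Balbiani and Diéguez (2016). Aguado et al. (2023, Section 3.7) describe it as a combination of Hosoi's axiom, the axioms of the intuitionistic modal logic IK, and Goldblatt's postulates for LTL. The usual distribution, Fischer Servi, unfolding and induction postulates are all derivable in $\mathrm{ITL^p}$. No calculus consisting of such postulates and $\mathbf{hos}$ is complete for THT.

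### 4.3 Theory completions

With Corollary 1, Pearce's completions can be defined by finite derivations. In this subsection, formulas range over a fixed finite alphabet. Write $\Delta\vdash\psi$ if $\bigwedge\Delta_0\to\psi\in\mathsf B+\mathbf{hos}+\mathbf{kur}$ for some finite $\Delta_0\subseteq\Delta$. A *deductive completion* of $\varphi$ is a set $E$ such that $\bot\notin E$ and
$$E=\{\psi\mid\{\varphi\}\cup\{\neg\chi\mid\chi\notin E\}\vdash\psi\}.$$

Write a THT model as the pair $(H,T)$ of its lower and upper rows, and evaluate formulas at $(0,0)$. A model $(T,T)$ of $\varphi$ is a *temporal equilibrium model* if no $(H,T)$ with $H\ne T$ satisfies $\varphi$.

**Corollary 2.** Over a finite alphabet, $\psi$ holds in every temporal equilibrium model of $\varphi$ iff it belongs to every deductive completion of $\varphi$.

*Proof.* The equilibrium models of $\varphi$ form an $\omega$-regular set (Cabalar and Demri 2011). So if one of them refutes $\psi$, an ultimately periodic one, $(T,T)$, does. Let $E$ be its theory. Since the model is total, every consequence of the hypotheses $\{\varphi\}\cup\{\neg\chi\mid\chi\notin E\}$ lies in $E$.

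The trace $T$ is the unique classical model of some formula $\xi$, and $\neg\neg\xi$ is among these hypotheses. The only THT model of $\varphi\wedge\neg\neg\xi$ is $(T,T)$. By Corollary 1, this conjunction derives every member of $E$. Thus $E$ is a deductive completion omitting $\psi$.

Conversely, let $E$ be a deductive completion omitting $\psi$, and put $\tau=\Box\bigwedge_p(p\vee\neg p)$. The formula $\neg\neg\tau$ is valid and hence derivable. So $\neg\tau\notin E$, which forces $\tau\in E$. There is therefore a finite conjunction $\eta$ of negated hypotheses, including $\neg\psi$, such that $\varphi\wedge\eta\vdash\tau$.

Since $\bot\notin E$, Corollary 1 gives a model of $\varphi\wedge\eta$, and hence a total model $(T,T)$. Negations depend only on $T$. So every model $(H,T)$ of $\varphi$ satisfies $\eta$ and then $\tau$, which means $H=T$. Thus $(T,T)$ is an equilibrium model refuting $\psi$. ∎

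## 5 Non-Linear Intermediate Logics

Throughout this section, $Q$ is the fork or the diamond. For $k\ge2$, with indices modulo $k$, put
$$\chi_k:=\Box\bigwedge_{i<k}\Big(({\bigcirc}h_{i+1}\to h_i)\wedge\big(h_i\vee(c_i\to a\wedge{\bigcirc}c_{i+1})\big)\Big)\ \to\ h_0\vee(c_0\to\Box a),$$
where $a$, the $c_i$ and the $h_i$ are distinct atoms.

**Proposition 1.** $\chi_k\in\mathrm{ITL^e}$.

*Proof.* Suppose $w$ satisfies the antecedent and refutes $h_0$. By induction, $S^t(w)$ refutes $h_t$, so it satisfies $c_t\to a\wedge{\bigcirc}c_{t+1}$. Let $w'\succcurlyeq w$ satisfy $c_0$. Since $S^t(w')\succcurlyeq S^t(w)$, another induction shows that $S^t(w')$ satisfies $c_t$ and $a$ for every $t$. ∎

### 5.1 A labelling with one unfulfilled row

We use two standard facts about first-order logic on words (see Thomas 1997). Equivalence up to quantifier rank $q$ is preserved by finite and infinite concatenation. Also, any two powers of a finite word with exponents at least $2^q$ are equivalent up to rank $q$.

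**Lemma 7.** For each $k\ge2$ there is a labelling $\ell$ of $\mathbb N\times Q$, for the set of all formulas, such that:

1. every row other than $v$ is fulfilling;
2. if $\Psi$ is a set of formulas with $2^{|\Psi|}<k$, then $\ell(t,u)\cap\Psi=\ell(t,v)\cap\Psi$ for infinitely many $t$;
3. $\chi_k\notin\ell(0,z)$.

*Proof.* Use the letters $0,\dots,k-1$ and $\#$. The letter $i$ stands for the set $\{a,c_i,h_0,\dots,h_{k-1}\}$, and $\#$ stands for $\{h_0,\dots,h_{k-1}\}$.

An infinite word $w$ defines a model on $\mathbb N\times{\uparrow}u$: row $u$ is spelled by $w$, and row $o$, if present, makes every atom true. Let $\mathrm{Th}(w)$ be the set of formulas true at $(0,u)$. The formulas true on row $o$ depend on neither time nor $w$. By induction on $\psi$, truth of $\psi$ on row $u$ is therefore first-order definable in $w$.

*Limit theories.* Put $\pi=01\cdots(k-1)$. For $N\ge1$, an *$(i,N)$-word* is a word
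$$i\,(i+1)\cdots(k-1)\ \pi^{m_0}\#^{n_0}\pi^{m_1}\#^{n_1}\cdots$$
with all exponents at least $N$. By the facts above, for each $\psi$ and all large $N$, the $(i,N)$-words agree on $\psi$. Let $\Theta_i$ be the set of formulas for which this common value is true.

Deleting the first letter of an $(i,N+1)$-word leaves an $(i+1,N)$-word. So, on any finite set of formulas, $\Theta_i$ and $\Theta_{i+1}$ agree with the first two labels of row $u$ in an actual model.

*The upper rows.* Fix a word $w=\#^{n_0}\pi^{m_1}\#^{n_1}\pi^{m_2}\cdots$ whose exponents tend to infinity, and let $b_j$ be the position where $\pi^{m_j}$ begins. Choose the $n_j$ so that no $b_j$ is divisible by $k$, while every nonzero residue occurs infinitely often. Writing $w^t$ for the suffix starting at position $t$, we have:

- (i) the letter of $w$ at position $t$ is never $t\bmod k$;
- (ii) for $i\ne i'$ and every $N$, there are infinitely many $t\equiv i\pmod k$ such that $w^t$ is an $(i',N)$-word.

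For (ii), take $t=b_j+i'$, where $j$ is large and $b_j\equiv i-i'$. Now put
$$\ell(t,u)=\mathrm{Th}(w^t),\qquad \ell(t,v)=\Theta_{t\bmod k},$$
and label row $o$, if present, by the formulas true there. Each instance of a clause of Definition 3 involves finitely many formulas. So these rows satisfy all the clauses, and monotonicity holds among them. Rows $u$ and $o$ are fulfilling.

*The root.* The atoms in $\ell(t,z)$ are the $h_i$ with $i\not\equiv t\pmod k$. Extend this by recursion on formulas. Use clause 2 of Definition 3 for implication, and the ordinary truth conditions along row $z$ for all other connectives. Then row $z$ satisfies the clauses and is fulfilling.

We must check that $\ell(t,z)\subseteq\ell(t,u)\cap\ell(t,v)$ for all $t$, by induction on formulas. Atoms, propositional connectives and $\bigcirc$ are immediate.

For $\alpha\,\mathsf U\,\beta$, transfer the finite witness from row $z$ and apply clause 4 backwards. Clause 5 works in the same way for $\alpha\,\mathsf R\,\beta$, provided $\alpha$ occurs on row $z$ at some time $t'\ge t$.

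In the remaining case, $\beta\in\ell(t',z)$ for every $t'\ge t$. By induction, the same holds on row $u$, so $\alpha\,\mathsf R\,\beta\in\mathrm{Th}(w^{t'})$ for every $t'\ge t$. By (ii), this formula also belongs to every $\Theta_i$. Hence $\ell$ is a labelling, and it satisfies item 1.

*Item 2.* Since $2^{|\Psi|}<k$, there are $i\ne i'$ with $\Theta_i\cap\Psi=\Theta_{i'}\cap\Psi$. By (ii), infinitely many $t\equiv i$ satisfy
$$\ell(t,u)\cap\Psi=\Theta_{i'}\cap\Psi=\Theta_i\cap\Psi=\ell(t,v)\cap\Psi .$$

*Item 3.* The formulas $h_i$ and ${\bigcirc}h_{i+1}$ occur in exactly the same labels. If $h_i\notin\ell(t,z)$, then $i\equiv t$. By (i), at time $t$ the atom $c_i$ then occurs only on rows $v$ and $o$, where $a$ and ${\bigcirc}c_{i+1}$ also occur. Thus the antecedent of $\chi_k$ lies in $\ell(0,z)$.

On the other hand, $h_0\notin\ell(0,z)$ and $c_0\in\Theta_0$. Also $\Box a\notin\Theta_0$, since every $(0,N)$-word contains $\#$. So the consequent does not lie in $\ell(0,z)$. ∎

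### 5.2 The classification

**Theorem 4.** Let $Q$ be the fork or the diamond. No logic that contains $\mathrm{ITL^e}$ and is valid on $\mathbb N\times Q$ is finitely axiomatizable.

*Proof.* Suppose such a logic $\Lambda$ is generated by axioms with at most $m$ subformulas each. Take $k>2^m$, and let $\ell$ be given by Lemma 7. Put
$$\Gamma=\{\psi\mid\psi\in\ell(t,z)\text{ for all }t\}.$$
This set is closed under modus ponens. It is closed under necessitation because row $z$ is fulfilling.

We show that $\Gamma$ contains $\varphi\mathbf s$ for every axiom $\varphi$ and substitution $\mathbf s$. Let $\Sigma$ be the set of subformulas of $\varphi$, and put
$$\lambda(t,x)=\{\psi\in\Sigma\mid\psi\mathbf s\in\ell(t,x)\}.$$
This is a $\Sigma$-labelling in which every row other than $v$ is fulfilling. By Lemma 7(2), $\lambda(t,u)=\lambda(t,v)$ for infinitely many $t$.

Choose such times $t_0<t_1<\cdots$ so far apart that every formula pending at $(t_j,u)$ is met on row $u$ during $[t_j,t_{j+1})$. Obtain $\lambda'$ by exchanging rows $u$ and $v$ on $[t_j,t_{j+1})$ for every odd $j$.

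Exchanging $u$ and $v$ is an automorphism of $Q$, so monotonicity and clauses 1 and 2 still hold. Clauses 3–5 still hold because the two rows agree at each $t_j$. Thus $\lambda'$ is a $\Sigma$-labelling.

Each of the two modified rows copies the old row $u$ on infinitely many of the intervals. A pending formula is either met before the next such interval, or is pending at its start and met within it. So all rows of $\lambda'$ are fulfilling.

By Lemma 2, $\lambda'$ describes a model on $\mathbb N\times Q$, where $\varphi$ is valid. Hence $\varphi\in\lambda'(t,z)=\lambda(t,z)$ for every $t$, that is, $\varphi\mathbf s\in\Gamma$.

Every member of $\Lambda$ can be derived from substitution instances of the axioms by modus ponens and necessitation alone. Therefore $\Lambda\subseteq\Gamma$. But $\chi_k\in\Lambda$ by Proposition 1, and $\chi_k\notin\Gamma$ by Lemma 7(3). ∎

**Theorem 5.** For every intermediate logic $L$, the logic $\mathrm{TL}(L)$ of its persistent frames, in the language with $\bigcirc$, $\mathsf U$ and $\mathsf R$, is finitely axiomatizable if and only if $L$ is linear.

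*Proof.* If $L$ is linear, it is LC or some $\mathrm G_n$, and Theorem 1 or 2 applies. Otherwise, by Lemma 1, $L$ is valid on a poset $Q$ that is the fork or the diamond. The poset of $\mathbb N\times Q$ is a disjoint union of copies of $Q$, so $\mathrm{TL}(L)$ is valid on this frame. It also contains $\mathrm{ITL^e}$, and Theorem 4 applies. ∎

**Corollary 3.** $\mathrm{ITL}^{\mathrm{BD}_n}$ is finitely axiomatizable only for $n=1$, where it is LTL.

## 6 Conclusions

Over persistent frames, with next, until and release, finite axiomatizability of $\mathrm{TL}(L)$ depends exactly on linearity. Bounding the depth, or even the size, of the rooted intuitionistic frames does not suffice. The finite calculi that Cabalar et al. (2026) lacked for $\mathrm{ITL}^{\mathrm{BD}_n}$, $n\ge2$, do not exist under their inference rules. THT does have one. Over a finite alphabet, its deductive completions capture the skeptical consequences of a formula in temporal equilibrium logic.

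Our completeness proof uses until and release even when the given formula contains neither. It therefore does not axiomatize the fragment with only $\bigcirc$, $\Diamond$ and $\Box$ within that fragment. Linear frames without persistence are also not covered. Finally, Theorem 4 leaves room for infinite families of axioms and for rules with side conditions.

## Appendix A Proofs

**Proof of Lemma 1.** Take a Heyting algebra validating the logic, with elements $a,b$ such that $f=a\to b$ and $g=b\to a$ satisfy $f\vee g\ne1$. We have $f\to g=g$ and $g\to f=f$. It follows that $f$ and $g$ are incomparable. With $d=f\wedge g$, it also follows that the five elements $d,f,g,f\vee g,1$ are closed under $\wedge$, $\vee$ and $\to$.

If $d=0$, they form a subalgebra isomorphic to the algebra of upsets of the fork. If $\neg d=0$, adding $0$ gives the algebra of upsets of the diamond. It remains to arrange one of these two cases.

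If some $c$ has $\neg c\vee\neg\neg c\ne1$, choose $a=c$ and $b=\neg c$. Then $f=\neg c$, $g=\neg\neg c$ and $d=0$. Otherwise $\neg d\vee\neg\neg d=1$, so one of $\neg d$ and $\neg\neg d$ is not below $f\vee g$. In the quotient by the filter that it generates, $f\vee g\ne1$ still holds, and $d=0$ or $\neg d=0$. ∎

**Proof of Lemma 2.** Truth in a model clearly gives a labelling with fulfilling rows. Conversely, make an atom true exactly where it occurs in the label, and argue by induction on formulas of $\Sigma$. Clauses 1–3 handle the propositional connectives and $\bigcirc$.

If $\alpha\,\mathsf U\,\beta\in\ell(t,x)$, take the first $t'\ge t$ at which it is met. Clause 4 puts $\alpha$ in every label of the row during $[t,t')$, so the formula is true. If the formula is true, apply clause 4 backwards from a witness.

Dually, if $\alpha\,\mathsf R\,\beta\notin\ell(t,x)$, take the first $t'\ge t$ with $\beta\notin\ell(t',x)$. Clause 5 excludes $\alpha$ during $[t,t')$, so the formula is false. If the formula is false, apply clause 5 backwards from a witness. ∎
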